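# The variational equation of a nonsmooth subgradient flow

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — Let $f$ be a closed proper convex function on $\mathbb R^n$ with subanalytic epigraph, and let $F$ be a smooth field with bounded derivative in $x$. We differentiate the solution of $\dot x\in F(t,x,z)-\partial f(x)$ along an arbitrary Lipschitzian curve of initial points and parameters with bounded initial velocities. At almost every point of the curve, the derivative is the unique solution of a linear equation. This consists of a differential relation, given by the Clarke tangent subspace to the graph of $\partial f$, and an explicit rule for jumps. No transversality, strict complementarity or bound on the number of switchings is assumed. The conclusion fails for general convex functions.

*Key words:* Subgradient flows, generalized second derivatives, variational equation, Clarke tangent cone, Lipschitz stratification.

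## 1. INTRODUCTION

The Hessian of a smooth function tells how a minimizer moves when the problem is perturbed. It also tells how a trajectory of steepest descent moves, through the variational equation $\dot h=-\nabla^2f(x(t))h$. A generalized second derivative should be able to do both. This article concerns the second task, for the inclusion

$$\dot x(t)\in F(t,x(t),z)-\partial f(x(t)),\qquad x(0)=\xi ,\tag{1.1}$$

where $f$ is convex and may take the value $+\infty$. Projected dynamical systems, models of dry friction and the subgradient flows of weakly convex functions have this form. Solutions depend on $(\xi,z)$ in a locally Lipschitzian way, so derivatives exist almost everywhere. The problem is to find an equation that determines them from the trajectory.

For the static task, Aubin [3] proposed the Clarke tangent cone $T_M(x,y)$ to $M=\operatorname{gph}\partial f$. Rockafellar [22] proved that this cone is always a linear subspace of dimension at most $n$, with equality only at the strictly smooth points of $M$. Elsewhere it is too small to accommodate all perturbations. He also related tangents of $M$ to epi-limits of second-order difference quotients. The static theory has grown along both lines; see for instance [1] [13] [14].

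For trajectories, the classical device is to linearize between switchings and apply a saltation matrix at each of them [2] [12]; see also [24]. This presupposes isolated, transversal encounters with smooth surfaces. Another approach yields one-sided derivatives in special geometries: strongly regular differential variational inequalities [20], scalar hysteresis [9], reflection in an orthant [17], and reflection in polyhedra under a boundary jitter condition [16]. For Lipschitzian, path differentiable vector fields, Marx and Pauwels [18] obtain a variational inclusion that gives a chain rule along curves in the sense of [7]. Bianchini and De Nitti [5] treat discontinuous fields of bounded variation that are nearly incompressible.

The flow of (1.1) is typically far from incompressible, and so its difficulties cannot be removed by discarding a null set of initial points. An open set of trajectories can pass through a conical point where the curvature is unbounded (Example 5.4). An open set of trajectories can also merge into a single one, whose later grazings and accumulations of switchings are then shared by all.

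We show that a complete variational equation holds nevertheless when the epigraph of $f$ is subanalytic. This includes all semialgebraic convex functions, such as the indicators of second-order and semidefinite cones. Write $y=F-\dot x$ for the subgradient selected by the motion. Along any Lipschitzian curve of data with bounded initial velocities, at almost every point of the curve, the derivative $h$ of the solution in the direction $(\xi',z')$ of the curve satisfies

$$\big(h,\;F_xh+F_zz'-\dot h\big)\in T_M(x,y)\quad\text{for almost every }t .$$

It also obeys a linear jump rule at every $t$, and it is the only function of a natural regularity class to do both (Theorem 4.3). Thus Rockafellar's subspace suffices for the dynamic task, even along trajectories on which its dimension is less than $n$.

The proof uses the Lipschitz stratifications of Mostowski and Parusiński [19] [21]. They provide vector fields along which the discontinuous velocity has Lipschitzian components. The remaining components of $h$ are recovered from the contraction between trajectories compared at different times. Stratifications have been used before to control tangential components of subgradients, under conditions of Whitney type [6], Verdier type [4] [10] and Lipschitz type [15].

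Section 2 describes the tangent spaces, Section 3 states the equation and proves uniqueness, Section 4 proves the main theorem, and Section 5 draws consequences. The equation is false for arbitrary convex functions (Example 5.5). We make no claim about exceptional data, general maximal monotone relations, or the convergence of derivatives of regularized flows.

## 2. TANGENT SPACES AND TANGENT FIELDS

Throughout, $f$ is a closed proper convex function on $\mathbb R^n$ and $M=\operatorname{gph}\partial f$. The contingent cone $K_M$ and the Clarke tangent cone $T_M$ are related by

$$T_M(\bar x,\bar y)=\liminf_{M\ni(x,y)\to(\bar x,\bar y)}K_M(x,y)\tag{2.1}$$

(see [22, § 3]). By [22, Corollary 3.6], $T_M(x,y)$ is a linear subspace of $\mathbb R^n\times\mathbb R^n$. Monotonicity of $\partial f$ gives

$$h\cdot k\ge0\quad\text{for all }(h,k)\in T_M(x,y).\tag{2.2}$$

We call $f$ *subanalytic* if its epigraph is a subanalytic set; see [11] for background. In that case $M$ is subanalytic too, since each bounded portion of it is definable from a bounded portion of $\operatorname{epi}f$.

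PROPOSITION 2.1. — *If $f$ is subanalytic, then $M$ is a countable union of $C^1$ submanifolds $N$ such that the tangent space to $N$ at each $(x,y)\in N$ is contained in $T_M(x,y)$.*

*Proof.* — Take a locally finite Whitney stratification of $M$ [11], and consider a sequence in $M$ converging to a point of a stratum $N$. Some subsequence lies in a single stratum, with convergent tangent spaces. By Whitney's condition (a), their limit contains the tangent space to $N$. The tangent spaces to strata are contained in the contingent cones to $M$, so (2.1) gives the result. □

The jumps will be described by a second subspace. A *tangent field* of $f$ is a compactly supported Lipschitzian mapping $(a,\beta):\mathbb R^{n+1}\to\mathbb R^n\times\mathbb R$ such that

$$y\cdot a(x,f(x))=\beta(x,f(x))\quad\text{for all }(x,y)\in M.\tag{2.3}$$

For $x\in\operatorname{dom}\partial f$, put

$$L(x)=\{\,a(x,f(x))\mid (a,\beta)\text{ is a tangent field}\,\}.$$

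This is a subspace orthogonal to $\partial f(x)-\partial f(x)$. It is all of $\mathbb R^n$ if $f$ has a Lipschitzian gradient near $x$. If $f$ is the indicator of a convex body and $x$ lies on a $C^2$ portion of the boundary, it is the tangent hyperplane.

PROPOSITION 2.2. — *If $f$ is subanalytic, then $\operatorname{epi}f$ is a countable union of $C^2$ submanifolds $S$ with the following property. If $x\in\operatorname{dom}\partial f$, $(x,f(x))\in S$, and $(u,\alpha)$ is tangent to $S$ at that point, then $u\in L(x)$.*

*Proof.* — We use Parusiński's theorem [21, § 1]. Every compact subanalytic set $Y$ has a filtration by closed subanalytic sets $Y^j$ such that each $Y^j\setminus Y^{j-1}$ is empty or an analytic manifold of dimension $j$, with this extension property: if $Y^{j-1}\subset Z\subset Y^j$, every bounded Lipschitzian vector field on $Z$ tangent to the strata extends to such a field on $Y^j$.

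Given a vector tangent to a $j$-dimensional stratum at a point, assign that vector to the point and zero to $Y^{j-1}$. Successive extension produces a Lipschitzian field on $Y$, tangent to all strata, with the given value at the given point.

Apply this to $Y=\operatorname{epi}f\cap B$, where $B$ is a closed ball and the given point is interior to $B$. Extend the field to a Lipschitzian mapping on $\mathbb R^{n+1}$. Multiply it by a smooth function supported in $\operatorname{int}B$ and equal to 1 at the point.

If $(x,y)\in M$ and $(x,f(x))\in Y$, the linear function $(\tilde x,r)\mapsto r-y\cdot\tilde x$ attains its minimum over $\operatorname{epi}f$ at $(x,f(x))$. It therefore vanishes on the tangent space to the stratum there. Hence the field satisfies (2.3). It remains to intersect the strata with $\operatorname{int}B$ and let $B$ run through a sequence of balls exhausting $\mathbb R^{n+1}$. □

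Subanalyticity enters the main theorem only through these two propositions.

## 3. THE VARIATIONAL EQUATION

We assume that $F:\mathbb R\times\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is locally Lipschitzian, that it is continuously differentiable in $(x,z)$ for each $t$, and that $F_x$ is bounded. A *datum* is a pair $p=(\xi,z)$ with $\partial f(\xi)\ne\emptyset$.

The following facts come from [8, Chapter III, in particular Proposition 3.3] and Gronwall's inequality. For each datum, (1.1) has a unique locally Lipschitzian solution on $[0,\infty)$. Put $g(t)=F(t,x(t),z)$. The right derivative $w(t)$ of $x$ exists at every $t\geq 0$ and is the element of least norm of $g(t)-\partial f(x(t))$. On each bounded interval, $|w(t)|-Ct$ is nonincreasing for some constant $C$.

It follows that $w$ is right-continuous. Indeed, its cluster values from the right at $t$ lie in $g(t)-\partial f(x(t))$ and have norm at most $|w(t)|$. We put

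$$y(t)=g(t)-w(t)\in\partial f(x(t)).$$

For a tangent field, write $a(t)$ and $\beta(t)$ for its components at $(x(t),f(x(t)))$. These are locally Lipschitzian in $t$, because $y$ is locally bounded. By (2.3), so is

$$w\cdot a=g\cdot a-\beta .\tag{3.1}$$

Whenever a time $t$ has been fixed, $P$ and $Q$ will denote the orthogonal projections onto $L(x(t))$ and $L(x(t))^\perp$. From (3.1) and the behavior of $|w|$ we obtain, for $t>0$,

$$\lim_{r\to t}Pw(r)=Pw(t),\qquad \lim_{r\uparrow t}|Qw(r)|\ge|Qw(t)|.\tag{3.2}$$

Call a measurable function *countably Lipschitzian* if there is a sequence of Lipschitzian functions such that, at each point, it agrees with one of them. Such a function has approximate derivatives almost everywhere, and these obey the usual rules of calculus. A real function of this kind on an interval maps null sets to null sets.

DEFINITION 3.1. — *A solution of the variational equation at the datum $p$, in the direction $(\xi',z')$, is a right-continuous, countably Lipschitzian function $h:[0,\infty)\to\mathbb R^n$ with $h(0)=\xi'$ that satisfies the following conditions. For almost every $t$,*

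$$\big(h(t),\;F_xh(t)+F_zz'-\dot h(t)\big)\in T_M(x(t),y(t)),\tag{3.3}$$

*where $F_x,F_z$ are evaluated at $(t,x(t),z)$ and $\dot h$ is the approximate derivative. For every $t>0$,*

$$Ph(t)=\lim_{r\uparrow t}Ph(r),\tag{3.4}$$

$$Qh(t)=\begin{cases}0&\text{if }Qw(t)=0,\\[4pt] \displaystyle\Big[\lim_{r\uparrow t}\frac{Qh(r)\cdot Qw(r)}{|Qw(r)|^2}\Big]\,Qw(t)&\text{if }Qw(t)\neq0.\end{cases}\tag{3.5}$$

The existence of the displayed limits is part of the requirement. We do not require $h$ itself to have a left limit.

Suppose that $L(x(t))$ is a hyperplane with normal $e$, that the left limits $h^-,w^-$ exist, and that $e\cdot w^-\ne0$. Then (3.4) and (3.5) reduce to the classical saltation formula

$$h(t)=h^-+\frac{e\cdot h^-}{e\cdot w^-}\,\big(w(t)-w^-\big).$$

PROPOSITION 3.2. — *Let $h$ meet the requirements of Definition 3.1, except that (3.3) is replaced by*

$$h\cdot\dot h\le h\cdot(F_xh+F_zz')\quad\text{almost everywhere.}\tag{3.6}$$

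*Then $|h(t)|^2\le e^{Ct}(|\xi'|^2+|z'|^2)$ on $[0,T]$, where $C$ depends only on bounds for $F_x$ and $F_z$ along the trajectory.*

*Consequently the variational equation has at most one solution. The directions in which it is solvable form a subspace, on which the solution depends linearly on the direction.*

*Proof.* — For suitable $C$, the function $\varphi(t)=e^{-Ct}(|h(t)|^2+|z'|^2)$ has nonpositive approximate derivative almost everywhere. It is right-continuous and countably Lipschitzian. By (3.2), (3.5) and the Cauchy–Schwarz inequality, $|Qh(t)|\le\liminf_{r\uparrow t}|Qh(r)|$. With (3.4), this gives

$$\varphi(t)\le\liminf_{r\uparrow t}\varphi(r).\tag{3.7}$$

We show that $\varphi$ is nonincreasing by an argument of Zygmund (cf. [23, Chapter VI]). Let $\psi(t)=\varphi(t)-\varepsilon t$ with $\varepsilon>0$, and suppose $\psi(t_1)<\psi(t_2)$ for some $t_1<t_2$. For $c$ strictly between these values, put

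$$t_c=\sup\{t\in[t_1,t_2]\mid\psi(t)\le c\}.$$

By (3.7), $\psi(t_c)\le c$. Thus $t_c<t_2$ and $\psi>c$ on $(t_c,t_2]$, and right continuity gives $\psi(t_c)=c$. So $t_c$ belongs to the null set on which $\psi$ fails to have a negative approximate derivative. The image of that null set then contains an interval, which is impossible. Letting $\varepsilon\downarrow0$ proves the estimate.

Conditions (3.3)–(3.5) are linear in $(h,z')$, because $T_M$ is a subspace. Moreover (3.3) implies (3.6), by (2.2). The remaining assertions follow. □

## 4. DIFFERENTIATION OF THE FLOW

Let $I$ be a bounded open interval. A curve of data $p(s)=(\xi(s),z(s))$, $s\in I$, is *admissible* if it is Lipschitzian and $\operatorname{dist}(0,\partial f(\xi(s)))$ is bounded. The latter condition says that the initial velocities are bounded. It is automatic when $f$ is finite.

For an admissible curve we write $x(t,s)$, $w(t,s)$, and so on, and put $X=(x,f(x))$. Gronwall's inequality, applied to pairs of solutions and to their time translates, shows that $x$ and $g$ are Lipschitzian on $[0,T]\times I$ for every $T$. Hence $w$ and $y$ are bounded there, and $X$ is Lipschitzian by the subgradient inequality. By (3.1), $w\cdot a$ is Lipschitzian in $(t,s)$ for every tangent field.

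The first lemma takes the place of a transversality assumption. It is a form of a classical fact about contingents of plane sets [23, Chapter IX].

LEMMA 4.1. — *Let $E$ be any subset of $\mathbb R^2$. For almost every $s$, the following holds for all $t$ with $(t,s)\in E$. There are points $(t_k,s_k)\in E$ with $s_k>s$ and $s_k\to s$ such that $(t_k-t)/(s_k-s)$ has a finite limit, and there are such points with $s_k<s$.*

*Proof.* — By symmetry it suffices to treat the first assertion. Let $B$ be the set of points of $E$ at which it fails. For each $(t,s)\in B$ there is an integer $j$ such that $\tilde s-s\le|\tilde t-t|$ for all $(\tilde t,\tilde s)\in E$ within distance $1/j$.

Divide $B$ into countably many pieces, each with a common $j$ and diameter less than $1/j$. Within a piece, $|\tilde s-s|\le|\tilde t-t|$. The piece is therefore the graph, over some set $A$, of a Lipschitzian function $\sigma:\mathbb R\to\mathbb R$.

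All but countably many $t\in A$ are accumulation points of $A$ from both sides. At such a point $\sigma$ cannot have a nonzero derivative, since approach from one side would supply the missing sequence. So $\sigma'=0$ on $A$ outside a null set, and $\sigma(A)$ is null. □

LEMMA 4.2. — *For an admissible curve, let*

$$\Delta(r)=x(\tilde t+r,\tilde s)-x(t+r,s),\qquad\delta=|\tilde t-t|+|\tilde s-s|,$$

*where $r$ is restricted so that both times lie in $[0,T]$. Then for $r_1<r_2$ and every tangent field,*

$$|\Delta(r_2)|\le|\Delta(r_1)|+C\delta\,(r_2-r_1),\tag{4.1}$$

$$|\Delta(r_2)\cdot a(t+r_2,s)-\Delta(r_1)\cdot a(t+r_1,s)|\le C_a\delta\,(r_2-r_1).\tag{4.2}$$

*The constants depend only on the system, the curve, $T$ and, in (4.2), the field.*

*Proof.* — Let a tilde indicate evaluation at $(\tilde t+r,\tilde s)$, and its absence evaluation at $(t+r,s)$. Monotonicity gives $\Delta\cdot\dot\Delta\le|\Delta|\,|\tilde g-g|\le C\delta|\Delta|$, whence (4.1). For almost every $r$,

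$$\frac d{dr}(\Delta\cdot a)=(\tilde w\cdot\tilde a-w\cdot a)+\tilde w\cdot(a-\tilde a)+\Delta\cdot\dot a .$$

Each term is $O(\delta)$, since $w$ is bounded and $w\cdot a$, $a$ and $x$ are Lipschitzian in $(t,s)$. □

THEOREM 4.3. — *Let $f$ be closed, proper, convex and subanalytic, let $F$ be as in Section 3, and let $p(s)$ be an admissible curve. Then for almost every $s$ the variational equation at $p(s)$, in the direction $p'(s)$, has a unique solution $h(\cdot,s)$, and*

$$\frac{\partial x}{\partial s}(t,s)=h(t,s)\tag{4.3}$$

*for all but countably many $t$. Moreover, for each fixed $t\ge0$, (4.3) holds for almost every $s$.*

*Proof.* — Uniqueness is contained in Proposition 3.2. Let $S$ run through the manifolds of Proposition 2.2. By the theorems of Rademacher and Fubini and by Lemma 4.1, almost every $s$ has these properties:

(a) $p'(s)$ exists, and the set $D$ of $t>0$ such that $X$ is differentiable at $(t,s)$ has full measure;

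(b) the conclusion of Lemma 4.1 holds at $s$ for each of the sets $\{(t,\tilde s)\mid t>0,\ X(t,\tilde s)\in S\}$;

(c) $s$ is an isolated point of none of the sets $\{\tilde s\mid X(0,\tilde s)\in S\}$.

In Steps 1–3 we fix such an $s$ and usually omit it from the notation. For $t\in D$ put $h(t)=\partial_sx(t,s)$. Lemma 4.2 with $\tilde t=t$ shows that, on $D\cap[0,T]$,

$$|h(t)|-Ct\ \text{ is nonincreasing, and }\ h\cdot a\ \text{ is Lipschitzian,}\tag{4.4}$$

with constants independent of $s$.

*Step 1: limits from the right.* Fix $t\ge0$ and a manifold $S$ containing $X(t,s)$. Take a sequence with

$$X(t_k,s_k)\in S,\qquad 0\neq\varepsilon_k=s_k-s\to0,\qquad (t_k-t)/\varepsilon_k\to-\tau\in\mathbb R .\tag{4.5}$$

One exists by (b) if $t>0$, and by (c), with $t_k=0$, if $t=0$. After passage to a subsequence, $(X(t_k,s_k)-X(t,s))/\varepsilon_k$ converges to a vector tangent to $S$. Its first component $u$ belongs to $L(x(t))$.

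For $t+r\in D$ we have

$$\frac{x(t_k+r,s_k)-x(t+r,s)}{\varepsilon_k}\longrightarrow\eta(r):=h(t+r)-\tau w(t+r).$$

At $r=0$ the same quotients tend to $u$. By (4.2), $\eta(r)\cdot a(t+r)\to u\cdot a(t)$ as $r\to0$, for every tangent field. Since $\eta$ is bounded, this means that

$$P\eta(r)\to u\quad\text{as }r\to0\text{ from either side.}\tag{4.6}$$

For $r>0$, (4.1) also gives $|\eta(r)|\le|u|+O(r)$. Together with (4.6), this forces $\eta(r)\to u$ as $r\downarrow0$. Because $w$ is right-continuous, $h$ has the right limit $u+\tau w(t)$ at $t$ along $D$. If $t\in D$, then $u=\eta(0)$, so this limit equals $h(t)$.

We now define $h$ at every $t\geq0$ by its right limit along $D$. Then $h$ is right-continuous, and for every sequence as above,

$$h(t)=u+\tau w(t),\qquad u\in L(x(t)).\tag{4.7}$$

By right continuity, (4.4) and the limits obtained along $D$, here and in Step 2, hold without restriction to $D$.

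Suppose that $\partial_sx(t,s)$ exists and that $s$ is not isolated in $\{\tilde s\mid X(t,\tilde s)\in S\}$. We can then take $t_k=t$ and $\tau=0$, and (4.7) becomes (4.3). This proves both $h(0)=\xi'(s)$ and the last assertion of the theorem.

*Step 2: the jump rule.* Let $t>0$. Relations (3.2), (4.6) and (4.7) give (3.4). They also give $Qh(t)=\tau Qw(t)$, which is (3.5) when $Qw(t)=0$.

Suppose $Qw(t)\neq0$. Then (4.7) determines $\tau$ and $u$ independently of the sequence. By (b), we may use sequences for which $\varepsilon_k$ has either prescribed sign $\kappa=\pm1$. Put

$$\nu=\lim_{r\uparrow t}|w(r)|>0,\qquad c(\delta)=\frac{x(t)-x(t-\delta)}\delta .$$

We first show that

$$Pc(\delta)\to Pw(t),\qquad|c(\delta)|\to\nu\qquad\text{as }\delta\downarrow0.\tag{4.8}$$

The first limit follows from (3.2), and clearly $\limsup|c(\delta)|\le\nu$. The derivative of $f(x(\cdot))$ is $y\cdot w$ almost everywhere, so the subgradient inequality at $x(t-\delta)$ reads

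$$\int_{t-\delta}^t(g-w)\cdot w\;\ge\;\delta\,\big(g(t-\delta)-w(t-\delta)\big)\cdot c(\delta).$$

Hence $\delta^{-1}\int_{t-\delta}^t|w|^2\le|w(t-\delta)|\,|c(\delta)|+O(\delta)$. In the limit $\nu^2\le\nu\liminf|c(\delta)|$, which proves (4.8).

Next fix $\lambda>0$ and delay the reference trajectory by $\lambda|\varepsilon_k|$. That is, consider

$$d_k(r)=\frac{x(t_k+r,s_k)-x(t+r-\lambda|\varepsilon_k|,s)}{|\varepsilon_k|}.$$

For $r<0$ with $t+r\in D$, we have $d_k(r)\to\kappa\eta(r)+\lambda w(t+r)$. At $r=0$ we have $d_k(0)=\kappa u+\lambda c(\lambda|\varepsilon_k|)+o(1)$. Since $Pu=u$, (4.1) and (4.8) yield

$$\big(|u|^2+2\kappa\lambda\,u\cdot w(t)+\lambda^2\nu^2\big)^{1/2}\le|\kappa\eta(r)+\lambda w(t+r)|+C(1+|\tau|+\lambda)|r| .$$

Let $b$ be a bound for $|\eta|$, and let $\ell$ be any cluster value of $\eta(r)\cdot w(t+r)$ as $r\uparrow0$. Pass to the limit and square. The terms $\lambda^2\nu^2$ cancel, leaving

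$$|u|^2+2\kappa\lambda\,u\cdot w(t)\le b^2+2\kappa\lambda\ell .$$

This holds for both signs $\kappa$ and all $\lambda>0$, so $\ell=u\cdot w(t)$. By (3.2) and (4.6), $P\eta(r)\cdot Pw(t+r)$ has the same limit. Therefore

$$Q\eta(r)\cdot Qw(t+r)\to0\quad\text{as }r\uparrow0 .$$

As $|Qw(t+r)|$ stays away from zero by (3.2), the limit in (3.5) exists and equals $\tau$. This proves (3.5).

*Step 3: regularity in time.* Suppose $X(t)\in S$ and $t$ is an accumulation point from the right of $\{r\mid X(r)\in S\}$. Then $w(t)\in L(x(t))$ by Proposition 2.2. A subset of the line has only countably many points that are isolated on the right. Hence, for all but countably many $t$, the vector $w(t)$ lies in $L(x(t))$, and by (4.7) so does $h(t)$.

Choose a sequence of tangent fields $(a_j,\beta_j)$ that is dense among all tangent fields in the uniform norm. At every $(t,s)$ the vectors $a_j$ span $L(x(t,s))$. Thus $[0,T]\times I$ is covered by countably many relatively closed sets, on each of which a fixed finite subfamily is a basis of $L(x(t,s))$ with Gram determinant bounded away from zero. (The subfamily is empty where $L=\{0\}$.) On such a set, every $v\in L(x(t,s))$ is given by

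$$v=\sum_{i,j}\Gamma^{ij}\,(v\cdot a_j)\,a_i ,$$

where the inverse Gram matrix $(\Gamma^{ij})$ is Lipschitzian in $(t,s)$. By (3.1) and (4.4), $w$ and $h$ are therefore countably Lipschitzian in $t$. The same formula shows that, off a null set, $w$ is countably Lipschitzian in $(t,s)$.

By (4.4), $|h|$ has only countably many discontinuities. Let $t>0$ be a point of continuity of $|h|$ at which $h(t)\in L(x(t))$. Put $v_\varepsilon=(x(t,s+\varepsilon)-x(t,s))/\varepsilon$. Comparison with times in $D$ just before $t$, by means of (4.2) and (4.1), gives

$$Pv_\varepsilon\to h(t),\qquad\limsup_{\varepsilon\to0}|v_\varepsilon|\le|h(t)|.$$

Hence $v_\varepsilon\to h(t)$. So (4.3) holds for all but countably many $t$.

*Step 4: the differential relation.* We now let $s$ vary. By Step 3, the approximate partial derivatives $\partial_th$, $\partial_ty$, $\partial_sw$ and $\partial_sy$ exist almost everywhere. Approximate mixed derivatives need not commute, so we must prove that

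$$\partial_th=\partial_sw\quad\text{almost everywhere.}\tag{4.9}$$

For the Lipschitzian functions $x$ and $a=a_j$, mollification of $x$ gives the distributional identity

$$\partial_t(a\cdot h)-\partial_s(a\cdot w)=\partial_ta\cdot h-\partial_sa\cdot w .$$

Here $a\cdot w$ is Lipschitzian, and $a\cdot h$ is Lipschitzian in $t$ uniformly for almost all $s$. The identity therefore holds pointwise almost everywhere. By the product rule, $a_j\cdot(\partial_th-\partial_sw)=0$ for every $j$. Thus

$$\partial_th-\partial_sw\in L(x)^\perp\quad\text{almost everywhere.}\tag{4.10}$$

Where $X$ is differentiable, the subgradient inequality shows that its partial derivatives are

$$W=\partial_tX=(w,\,y\cdot w),\qquad H=\partial_sX=(h,\,y\cdot h).$$

In particular $\partial_tH$ and $\partial_sW$ exist approximately almost everywhere. Cover each $S$ by countably many pieces, each the regular zero set of a $C^2$ mapping $\Psi$ on an open set. Almost everywhere on the preimage of a piece under $X$, we have $\nabla\Psi(X)H=0$ and $\nabla\Psi(X)W=0$. Approximate differentiation of these identities on that set gives

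$$\nabla\Psi(X)\,\partial_tH=-\nabla^2\Psi(X)[W,H]=\nabla\Psi(X)\,\partial_sW .$$

So $\partial_tH-\partial_sW$ is tangent to $S$. By Proposition 2.2, its first component $\partial_th-\partial_sw$ lies in $L(x)$. With (4.10), this proves (4.9).

It follows that, almost everywhere,

$$\partial_sy=\partial_sg-\partial_sw=F_xh+F_zz'(s)-\partial_th .$$

Finally, let $N$ be one of the manifolds of Proposition 2.1. Almost everywhere on the set where $(x,y)\in N$, the approximate derivative $(h,\partial_sy)$ is a limit of difference quotients of points of $N$. It is therefore tangent to $N$ and belongs to $T_M(x,y)$. Since these manifolds cover $M$, (3.3) holds for almost every $s$. □

## 5. JACOBIANS AND SECOND DERIVATIVES

In the corollaries, $f$ and $F$ are as in Theorem 4.3, and $\Phi_t(p)$ denotes the value at time $t$ of the solution with datum $p$.

By Proposition 3.2, the variational equation at $p$ defines a linear mapping $(\xi',z')\mapsto h(t)$ on the subspace of directions in which it is solvable. Extend this mapping by zero on the orthogonal complement, and call the resulting matrix $J_t(p)$. It is defined for every datum, without reference to any curve.

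COROLLARY 5.1. — *For every $t\geq0$, every admissible curve and all $s_1,s_2\in I$,*

$$\Phi_t(p(s_2))-\Phi_t(p(s_1))=\int_{s_1}^{s_2}J_t(p(s))\,p'(s)\,ds .$$

*Proof.* — The function $\Phi_t(p(s))$ is Lipschitzian in $s$. Its derivative is given almost everywhere by the last assertion of Theorem 4.3. □

This applies also to curves that lie entirely in the set where $\Phi_t$ is not differentiable. It is the chain rule that appears in the definition of a conservative Jacobian [7]. We do not assert that it persists when the graph of $J_t$ is closed, as that definition would require.

COROLLARY 5.2. — *Let $\zeta\mapsto p(\zeta)=(\xi(\zeta),z(\zeta))$ be a locally Lipschitzian family of data on an open subset of $\mathbb R^d$, with $\operatorname{dist}(0,\partial f(\xi(\zeta)))$ locally bounded. Then for almost every $\zeta$ the variational equation at $p(\zeta)$ is solvable in every direction in the range of $\nabla p(\zeta)$, and for all but countably many $t$ the mapping $\Phi_t\circ p$ is differentiable at $\zeta$, with derivative $J_t(p(\zeta))\nabla p(\zeta)$.*

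*In particular, for every fixed $z$, this describes the derivative with respect to the initial point at almost every $\xi\in\operatorname{int}\operatorname{dom}f$.*

*Proof.* — For each nonzero $e\in\mathbb Q^d$, apply Theorem 4.3 to the curves $s\mapsto p(\zeta+se)$. The set of $\zeta$ for which $s=0$ is exceptional is Lebesgue measurable. Indeed, (a), (c) and the validity of (3.3) for the partial derivative are Borel conditions on $\zeta$, and (b) fails on the projection of a Borel set. By Fubini's theorem, the exceptional set is null.

Outside the union of these null sets and the set where $p$ is not differentiable, the equation is solvable in all the directions $\nabla p(\zeta)e$ with $e\in\mathbb Q^d$, hence in their span. For all but countably many $t$, the derivative of $\Phi_t\circ p$ in each such direction $e$ is $J_t(p(\zeta))\nabla p(\zeta)e$. A Lipschitzian mapping whose directional derivatives agree with a linear mapping on a dense set of directions is differentiable. □

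The equation can also be expressed through the second-order difference quotients of [22].

COROLLARY 5.3. — *For every $(x,y)\in M$, the functions*

$$h\mapsto\frac{f(x+\varepsilon h)-f(x)-\varepsilon\,y\cdot h}{\varepsilon^2}$$

*epi-converge as $\varepsilon\downarrow0$ to a closed proper convex function $q_{x,y}$. Theorem 4.3 remains true, including uniqueness, if (3.3) is replaced by*

$$\dot h(t)\in F_xh(t)+F_zz'-\partial q_{x(t),y(t)}(h(t))\quad\text{for almost every }t.\tag{5.1}$$

*Proof.* — The distance from any fixed point to $\varepsilon^{-1}[M-(x,y)]$ is a bounded, globally subanalytic function of $\varepsilon\in(0,1)$. It therefore has a limit as $\varepsilon\downarrow0$ [11]. So these sets converge, necessarily to $K_M(x,y)$. By Attouch's theorem, applied as in the proof of [22, Theorem 4.3], the quotients epi-converge and $\operatorname{gph}\partial q_{x,y}=K_M(x,y)$.

Since $T_M\subset K_M$, (3.3) implies (5.1). By monotonicity of $\partial q_{x,y}$, the difference of two solutions of the modified equation satisfies (3.6) with $z'=0$. It vanishes by Proposition 3.2. □

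The first example below shows that the jump rule is needed beyond hypersurfaces, even for open sets of initial points. The second shows that convexity alone is not enough for the theorem.

EXAMPLE 5.4. — Let $f(x)=(x_1^2+4x_2^2)^{1/2}$ and $F=(2,0)$. In the open cone $|x_2|<-x_1/4$ we have $2<\dot x_1\le3$ and $f(x)\le\frac{\sqrt5}2|x_1|$. Where $x_2\ne0$, it follows that

$$\frac d{dt}\log\frac{|x_2|}{|x_1|}\le-\frac4{f(x)}+\frac3{|x_1|}<0 .$$

Every trajectory starting in the cone therefore stays in it until it reaches the origin at a finite time $t$. It leaves the origin with velocity $(1,0)$. The Hessian of $f$ is unbounded along these trajectories, and $L(0)=\{0\}$. Rule (3.5) gives

$$h(t)=\Big[\lim_{r\uparrow t}\frac{h(r)\cdot w(r)}{|w(r)|^2}\Big]\,(1,0).$$

EXAMPLE 5.5. — Let $n=1$ and $F=2$, and let $f'$ be the Cantor function, extended by constants outside $[0,1]$. For $\xi<0$, differentiation of the identity $\int_\xi^{x(t)}(2-f'(r))^{-1}dr=t$ gives

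$$\frac{\partial x(t)}{\partial\xi}=1-\tfrac12f'(x(t)).$$

Since $t\mapsto x(t)$ is bi-Lipschitzian, this function of $t$ maps a null set onto $[\frac12,1]$. It is not countably Lipschitzian, so the conclusion of Theorem 4.3 fails for every $\xi<0$. An equation valid for all convex functions would have to account for such singular continuous variation. We have not found one.
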